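# A Short Proof of the Regret Bounds for Unknown Time-Varying Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Minasyan, Gradu, Simchowitz and Hazan showed that an unknown linear time-varying system can be controlled efficiently with regret $\widetilde O(|I|\sqrt{\mathrm{Var}_I}+T^{2/3})$ on every interval $I$, where $\mathrm{Var}_I$ measures how much the system varies on $I$. We give a short, self-contained proof of this guarantee. The main step replaces their ensemble of gradient-descent experts by one projection per time scale, analyzed with the triangle inequality and a second moment. The resulting bound is slightly stronger: it depends on the mean absolute deviation of the system, and the policy length no longer multiplies that term. We also give a short proof of their matching lower bound.

## 1 Introduction

A controller facing a fixed linear system can identify it once and use the estimate from then on. When the system drifts, identification has to continue throughout, and the controller must decide how much of its old data to trust. This problem arises for linear time-varying (LTV) dynamics
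$$x_{t+1}=A_tx_t+B_tu_t+w_t, \tag{1.1}$$
when the matrices, the disturbances $w_t$ and the convex costs $c_t(x_t,u_t)$ are all unknown in advance.

Minasyan, Gradu, Simchowitz and Hazan [1] showed that regret against disturbance response policies is governed by a quantity they call system variability. Their main theorem [1, Theorem 3.4] gives an efficient algorithm that, for policies of length $m\le\sqrt T$ and every interval $I\subseteq[T]$, satisfies
$$\mathbb E[\mathrm{Regret}_I]\le \widetilde O^\star\Big(Lm\big(|I|\sqrt{\mathbb E[\mathrm{Var}_I]}+d_uT^{2/3}\big)\Big). \tag{1.2}$$
Their lower bound [1, Theorem 3.1] shows that the variability term is necessary. We reprove both results without using any lemma of [1] or any outside regret bound.

### 1.1 Contributions

**Identification by projections.** The proof of (1.2) occupies Appendices B–D of [1]. Its core is an adaptive regret bound for the square loss. That bound needs stochastic gradient descent for strongly convex losses, exponential weights for exp-concave losses, a pruned set of restarted experts, and an induction over their lifetimes.

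Control requires less: a bound on the *unsquared* estimation error, with the same additive slack on every interval. We obtain it by projecting onto one Euclidean ball per time scale, from the longest scale to the shortest (Theorem 3.2). The whole argument is in Appendix A. It uses no experts, restarts, change detection or concentration inequalities.

**One comparison for the control step.** We treat the cost as a function of the input sequence. Two Lipschitz estimates then cover exploration, truncation, memory and model error, for the learner and the comparator alike (Lemma B.2). No separate theorem for known systems is needed.

**A smaller hard instance.** For the lower bound we use a two-dimensional system on which the comparator pays exactly zero. Only the learner's cost has to be estimated.

**Scope.** We prove (1.2) with the assumptions, feedback, comparator class and computational efficiency of [1], but for a simpler algorithm. We keep the explore-or-exploit scheme of [1, Algorithm 2], replace its prediction subroutine, normalize the exploratory inputs and retune the step size. The square-loss theorem for the original subroutine becomes unnecessary, and we do not reprove it.

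#### Paper Structure

Section 2 describes the model. Section 3 presents the lower bound, the estimator and the control theorem, and Section 4 discusses the argument. Appendices A–C contain the complete proofs.

### 1.2 Related Work

**Low-Regret Control:** The nonstochastic control model is due to Agarwal et al. [2]. Unknown time-invariant systems were treated in [3, 4], and known time-varying systems in [5]. Gradient descent over disturbance response policies comes from [4]. Xu [6] recently gave a general reduction to online learning for known time-invariant systems.

**Unknown LTV Dynamics:** The closest work is [1]. From it we take the random exploration epochs, the correlation estimate of the Markov operator and the clipped estimate of the uncontrolled state. Our lower bound also uses its idea of hiding a disturbance behind a random input gain. Muthirayan et al. [7] use change detection to bound dynamic regret by the number of system changes, in a model where disturbances are observed. We know of no proof of (1.2) other than the original.

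**Adaptive Estimation:** Comparing confidence regions across window lengths goes back to Lepski [8] and to Goldenshluger and Nemirovski [9]. Mazzetto and Upfal [10] use such comparisons for learning under drift. Our estimator belongs to this family. Those methods select a window by testing, whereas we compose projections, so that the choice of window occurs only in the analysis.

**Online Convex Optimization:** Adaptive regret, and the expert method used in [1], are due to Hazan and Seshadhri [11]. Dyadic windows are standard in this area [12], and correcting a prediction scale by scale is related in spirit to Cutkosky's approach [13]. We reproduce the gradient descent calculation of Zinkevich [14] and use the slow movement of the iterates as in [15].

## 2 Problem Setting

The model is that of [1]. In (1.1) we have $x_t\in\mathbb R^{d_x}$, $u_t\in\mathbb R^{d_u}$ and $x_1=0$. An oblivious adversary fixes $(A_t,B_t,w_t,c_t)_{t\le T}$ before play, possibly at random. After choosing $u_t$, the learner sees only $x_{t+1}$ and the function $c_t$.

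**Key objects.** All signals are zero at times $t\le0$. For a sequence of matrices $F=(F^{[i]})_{i\ge0}$ and a signal $v$, write
$$(F*v)_t=\sum_{i\ge0}F^{[i]}v_{t-i},\qquad \|F\|_1=\sum_i\|F^{[i]}\|_{\rm op},\qquad \|F\|_2^2=\sum_i\|F^{[i]}\|_{\rm F}^2 .$$
Finite sequences are padded with zeros. If $F$ has length $k$, then $\|F\|_1\le\sqrt k\,\|F\|_2$.

Let $y_t$ be the state under zero input, called $x_t^{\rm nat}$ in [1]. The *Markov operator* $G_t$ has blocks $G_t^{[i]}=A_t\cdots A_{t-i+1}B_{t-i}$ for $0\le i<t$. Unrolling (1.1) gives
$$x_{t+1}=y_{t+1}+(G_t*u)_t. \tag{2.1}$$
Blocks with $i\ge t$ multiply only zero inputs, and any convention for them that respects Assumption 2 is allowed.

**Assumptions.** The following hold for all $t\in[T]$, with constants known to the learner.

1. $\|y_t\|\le R_{\rm nat}$.
2. $\sum_{i\ge k}\|G_t^{[i]}\|_{\rm op}\le R_G\rho^k$ for all $k\ge0$, where $\rho\in(0,1)$.
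3. The cost $c_t$ is convex and $0\le c_t(x,u)\le L\max\{1,\|x\|^2+\|u\|^2\}$. Its subgradients at $(x,u)$ have norm at most $L\max\{1,\|x\|+\|u\|\}$.

### 2.1 Benchmark and Regret

Let $\mathcal M$ be the set of length-$m$ sequences $M$ of $d_u\times d_x$ matrices with $\|M\|_1\le R_M$. The *disturbance response* (DRC) policy $M$ plays $u^M=M*y$ from time $1$ and produces states $x^M$. The regret on an interval $I\subseteq[T]$ is
$$\mathrm{Regret}_I=\sum_{t\in I}c_t(x_t,u_t)-\min_{M\in\mathcal M}\sum_{t\in I}c_t(x_t^M,u_t^M).$$

**Notation.** We assume $T\ge2$ and set
$$R=\max\{1,R_{\rm nat},R_G,R_M\},\qquad h=\Big\lceil\frac{\log T}{\log(1/\rho)}\Big\rceil,\qquad \ell=1+\log_2T .$$
As in [1], $\widetilde O^\star$ hides polynomial factors in $R$ and logarithmic factors in $T$, including powers of $h$. We write $P_C$ for Euclidean projection onto a closed convex set $C$, using $\|\cdot\|_2$ for sequences of matrices.

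Let $\mathcal G$ be the set of length-$h$ sequences $G$ of $d_x\times d_u$ matrices with $\|G\|_1\le R_G$. A bar denotes truncation to the first $h$ blocks. By Assumption 2, $\bar G_t\in\mathcal G$ and $\|G_t-\bar G_t\|_1\le R/T$.

## 3 Online Control against Disturbance Response Policies

**Definition 3.1.** Let $G_I=|I|^{-1}\sum_{t\in I}G_t$. The *system variability* [1] and the *total deviation* on $I$ are
$$\mathrm{Var}_I=\frac1{|I|}\sum_{t\in I}\|G_t-G_I\|_2^2,\qquad \Delta_I=\sum_{t\in I}\|G_t-G_I\|_2 .$$

By Cauchy–Schwarz,
$$\mathbb E[\Delta_I]\le|I|\sqrt{\mathbb E[\mathrm{Var}_I]}. \tag{3.1}$$

### 3.1 A Lower Bound in Two Dimensions

Fix $\sigma\in(0,1/8]$. For $t\ge1$, draw $\beta_t$ uniformly from $[-\sqrt3\sigma,\sqrt3\sigma]$ and $\omega_t$ uniformly from $\{1-\sigma/4,\,1+\sigma/4\}$, all independently. Put $\omega_0=0$ and
$$A_t=0,\qquad B_t=\begin{pmatrix}\beta_t&1\\1&0\end{pmatrix},\qquad w_t=\begin{pmatrix}\omega_t\\-\omega_{t-1}\end{pmatrix},\qquad c_t(x,u)=|x[2]|, \tag{3.2}$$
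where $x[i]$ is the $i$-th coordinate.

The cost is fixed, and the system is controllable because each $B_t$ is invertible. Assumptions 1–3 hold with $R_{\rm nat}=R_G=2$, $L=1$ and any $\rho$. The $B_t$ are i.i.d. with $\mathbb E\|B_t-\mathbb EB_t\|_{\rm F}^2=\sigma^2$, so $\mathbb E[\mathrm{Var}_I]\le\sigma^2$ for every $I$.

**Theorem 3.1.** *On the instance (3.2), a fixed DRC policy with $m=R_M=1$ has zero cost. For $T\ge4$, the expected regret of every online algorithm against this policy is at least*
$$\frac{T\sigma}{64}\ \ge\ \frac T{64}\sqrt{\mathbb E[\mathrm{Var}_{[T]}]}.$$

Here $y_t=w_{t-1}$, so the comparator is also a disturbance action policy. The proof is in Appendix C.

### 3.2 Estimation by Successive Projections

Vectors $z_1,\dots,z_N$ in a Euclidean space arrive one at a time, where $N\le T$. We wish to predict their means by points of a nonempty closed convex set $\mathcal K$.

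A *window* is a set $W=\{(q-1)k+1,\dots,qk\}\subseteq[N]$, where $q\ge1$ is an integer and $k\in\{1,2,4,\dots\}$. Given a threshold $\lambda>0$, define
$$C_W=\Big\{z:\ \Big\|\sum_{j\in W}(z_j-z)\Big\|\le\lambda\Big\}.$$
This is the ball of radius $\lambda/|W|$ around the sample mean on $W$. For a power of two $k<n$, let $W_{n,k}$ be the last window of length $k$ that ends before $n$.

> **Algorithm 1 (Successive projections).** To form $\hat z_n$ from $z_1,\dots,z_{n-1}$:
> 1. Start at $z=0$.
> 2. For each power of two $k<n$, in decreasing order, replace $z$ by its projection onto $C_{W_{n,k}}$.
> 3. Output $\hat z_n=P_{\mathcal K}(z)$.

Each prediction takes $O(\log T)$ projections onto balls and one onto $\mathcal K$. Only $O(\log T)$ vectors are stored: for each length, the sums over the last completed window and the current one.

**Theorem 3.2.** *Suppose $(z_n)$ is adapted to a filtration $(\mathcal F_n)$, the means $\mu_n=\mathbb E[z_n\mid\mathcal F_{n-1}]$ are deterministic, and $\sum_{n\le N}\mathbb E\|z_n-\mu_n\|^2\le\lambda^2$. Then for all $1\le a\le b\le N$ and $\mu\in\mathcal K$,*
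$$\mathbb E\sum_{n=a+1}^{b+1}\|\hat z_n-\mu\|\le \ell\Big(\sum_{n=a}^b\|\mu_n-\mu\|+5\lambda\Big).$$

A window that reaches back before $a$ may send $z$ anywhere. Projecting onto the ball of a long window inside $[a,b]$ erases that error, because this ball is small. Each later projection adds at most the distance from $\mu$ to its own ball. Appendix A sums these contributions.

### 3.3 Adaptive Regret for Unknown Dynamics

Epoch $n$ consists of the rounds $t\le T$ with $(n-1)h<t\le nh$. There are $N+1$ epochs, where $N=\lfloor (T-1)/h\rfloor$. The controller maintains estimates $\hat G_t$ and $\hat y_t$, and we put $G_0=\hat G_0=0$. The true and estimated costs of an input sequence $v$ are
$$J_t(v)=c_t\big(y_t+(G_{t-1}*v)_{t-1},\,v_t\big),\qquad \hat J_t(v)=c_t\big(\hat y_t+(\hat G_{t-1}*v)_{t-1},\,v_t\big).$$
The function $f_t(M)=\hat J_t(M*\hat y)$ is convex and is known after round $t$. We write $\nabla f_t$ for a subgradient computed by the chain rule. The parameters are
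$$p=T^{-1/3},\quad \lambda=2R^3d_uT^{2/3},\quad D=2R\sqrt{d_u},\quad \Gamma=6LR^5\sqrt m,\quad \eta=\frac{D}{\Gamma\sqrt T}.$$

> **Algorithm 2 (Control).** Set $M_1=0$ and $\hat y_1=0$. In epoch $n$:
> 1. Compute $\hat z_n$ by Algorithm 1 with $\mathcal K=\mathcal G$, and set $\hat G_t=\hat z_n$ throughout the epoch. Draw $\xi_n\sim\mathrm{Bernoulli}(p)$.
> 2. In each round $t$ of the epoch:
>    - If $\xi_n=1$, *explore*: play a fresh uniform $u_t\in\{\pm d_u^{-1/2}\}^{d_u}$. Otherwise play $u_t=(M_t*\hat y)_t$.
>    - Let $\hat y_{t+1}$ be the projection of $x_{t+1}-(\hat G_t*u)_t$ onto $\{y:\|y\|\le R_{\rm nat}\}$.
>    - Set $M_{t+1}=P_{\mathcal M}(M_t-\eta\nabla f_t(M_t))$.
> 3. If $n\le N$, form the sample $z_n$ with blocks $z_n^{[i]}=\frac{d_u\xi_n}{p}\,x_{nh+1}u_{nh-i}^\top$ for $0\le i<h$.

**Theorem 3.3 (Main theorem).** *Suppose Assumptions 1–3 hold and $1\le m\le T$. For an absolute constant $C$ and every interval $I\subseteq[T]$, Algorithm 2 satisfies*
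$$\mathbb E[\mathrm{Regret}_I]\le C\,LR^{10}h^{5/2}\ell\,\Big(\mathbb E[\Delta_I]+d_uT^{2/3}+\sqrt{d_umT}\Big).$$
*In particular, it satisfies (1.2).*

*Proof sketch.* The sample $z_n$ is unbiased for $\bar G_{nh}$, so Theorem 3.2 bounds the total model error on $I$ by about $\Delta_I+\lambda$. Up to the hidden factors and $L$, regret is at most this error, plus $\sqrt{d_umT}$ for gradient descent, plus $pT$ for exploration. Appendix B gives the complete proof.

## 4 Discussion and Future Work

The simplification rests on the fact that the additive term in (1.2) does not shrink with $|I|$. This permits a single threshold $\lambda$ for all windows, large enough that second moments control the noise.

The argument uses obliviousness to make the samples unbiased. It therefore leaves open the question, raised in [1], of dynamics that react to the learner's inputs.

## A Analysis of the Estimator

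*Proof of Theorem 3.2.* Projection onto a closed convex set $C$ is nonexpansive and has its image in $C$. The triangle inequality through $P_C(\mu)$ therefore gives
$$\|P_C(z)-\mu\|\le\min\{\operatorname{diam}C,\ \|z-\mu\|\}+\operatorname{dist}(\mu,C). \tag{A.1}$$

Fix $n\in[a+1,b+1]$, and let $k_n$ be the power of two with $2k_n\le n-a+1<4k_n$. For every power of two $k\le k_n$, we have $W_{n,k}\subseteq[n-2k+1,n-1]\subseteq[a,b]$. Apply (A.1) with the diameter at length $k_n$, and with $\|z-\mu\|$ at every later projection. The last projection adds nothing, since $\mu\in\mathcal K$. Thus
$$\|\hat z_n-\mu\|\le\frac{2\lambda}{k_n}+\sum_{k=1,2,4,\dots,k_n}\operatorname{dist}(\mu,C_{W_{n,k}}).$$

Now sum over $n$. There are at most $\ell$ window lengths. Each length $k$ equals $k_n$ for at most $2k$ values of $n$, and each window $W$ is used for at most $|W|$ values of $n$. Hence
$$\sum_{n=a+1}^{b+1}\|\hat z_n-\mu\|\le4\lambda\ell+\sum_{W\subseteq[a,b]}|W|\operatorname{dist}(\mu,C_W). \tag{A.2}$$

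Let $S_W=\sum_{j\in W}(z_j-\mu_j)$. Since $(s-\lambda)_+\le s^2/(4\lambda)$,
$$|W|\operatorname{dist}(\mu,C_W)=\Big(\Big\|\sum_{j\in W}(z_j-\mu)\Big\|-\lambda\Big)_+\le\sum_{j\in W}\|\mu_j-\mu\|+\frac{\|S_W\|^2}{4\lambda}.$$
Martingale differences are orthogonal, so $\mathbb E\|S_W\|^2=\sum_{j\in W}\mathbb E\|z_j-\mu_j\|^2$. Windows of one length are disjoint. Each length therefore contributes at most $\sum_{j=a}^b\|\mu_j-\mu\|+\lambda/4$ in expectation to the last sum in (A.2). ∎

## B Analysis of the Controller

Until Section B.3 we condition on the adversary's sequence. Put $\varepsilon_t=\|\hat G_t-G_t\|_1\le2R$, with $\varepsilon_t=0$ for $t\le0$. By construction and (2.1), for all $t\le T$,
$$\|\hat y_t\|\le R,\qquad \|u_t\|\le R^2,\qquad\|x_t\|\le2R^3. \tag{B.1}$$

### B.1 Estimating the Markov Operators

**Lemma B.1.** *For every interval $I$, $\ \mathbb E\sum_{t\in I}\varepsilon_t\le h^{3/2}\ell\,(2\Delta_I+8\lambda)$.*

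*Proof.* Let $\mathcal F_n$ be generated by the random draws in the first $n$ epochs. Condition on $\mathcal F_{n-1}$ and on $\xi_n=1$. The inputs of epoch $n$ are then independent, with mean zero and covariance $\mathrm{Id}/d_u$. By (2.1), $x_{nh+1}$ equals a fixed vector plus $\sum_{i<h}G_{nh}^{[i]}u_{nh-i}$. Hence $x_{nh+1}u_{nh-i}^\top$ has conditional mean $G_{nh}^{[i]}/d_u$, and averaging over $\xi_n$ gives
$$\mathbb E[z_n\mid\mathcal F_{n-1}]=\bar G_{nh}.$$
Exploratory inputs are unit vectors, so by (B.1),
$$\sum_{n\le N}\mathbb E\|z_n-\bar G_{nh}\|_2^2\le\sum_{n\le N}\mathbb E\|z_n\|_2^2\le \frac{4R^6d_u^2\,Nh}{p}\le\lambda^2 .$$
Thus Theorem 3.2 applies.

For a round $t$ in epoch $n$,
$$\varepsilon_t\le\sqrt h\,\|\hat z_n-\bar G_t\|_2+\frac RT\le\sqrt h\,\big(\|\hat z_n-\bar G_I\|_2+\|G_t-G_I\|_2\big)+\frac RT .$$
The first $h$ rounds of $I$ contribute at most $2Rh$ to $\sum_{t\in I}\varepsilon_t$. Any remaining round lies in an epoch $n$ with $(n-1)h\in I$. If there are such rounds, apply Theorem 3.2 with $[a,b]=\{n\in[N]:nh\in I\}$ and $\mu=\bar G_I\in\mathcal G$. Since $\sum_{n=a}^b\|\bar G_{nh}-\bar G_I\|_2\le\Delta_I$ and each epoch has at most $h$ rounds,
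$$\mathbb E\sum_{t\in I}\varepsilon_t\le2Rh+h^{3/2}\ell(\Delta_I+5\lambda)+\sqrt h\,\Delta_I+R .$$
The claim follows from $R\le\lambda$. ∎

### B.2 From Model Error to Regret

**Lemma B.2.** *Let $\mathcal E=\sum_{t\in I}\varepsilon_t+2R(h+m)$. Let $Q$ count the rounds $t\in I$ for which $[t-h,t]$ contains an exploration round. On every run,*
$$\mathrm{Regret}_I\le24LR^7\big(h\,\mathcal E+h\sqrt{d_umT}+Q\big).$$

*Proof.* Since $\varepsilon_t\le2R$, we have
$$\sum_{t\in I}\varepsilon_{t-k}\le\mathcal E\qquad\text{for }0\le k\le h+m. \tag{B.2}$$
By (2.1), (B.1) and nonexpansiveness of the projection defining $\hat y_t$,
$$\|\hat y_t-y_t\|\le R^2\varepsilon_{t-1}\qquad\text{for all }t\le T. \tag{B.3}$$

Let $v,v'$ be input sequences bounded in norm by $R^2$. This includes $u$, and also $M*y$ and $M*\hat y$ for any $M\in\mathcal M$. On such sequences, $J_t$ and $\hat J_t$ evaluate $c_t$ in the convex set $\{\|x\|\le2R^3,\ \|u\|\le R^2\}$, where its subgradients have norm at most $3LR^3$. With (B.3) and $\|\hat G_{t-1}\|_1\le R$, this gives
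$$|J_t(v)-\hat J_t(v)|\le6LR^5\varepsilon_{t-1}, \tag{B.4}$$
$$|\hat J_t(v)-\hat J_t(v')|\le6LR^4\max_{t-h\le j\le t}\|v_j-v'_j\|. \tag{B.5}$$

Each linear map $M\mapsto(M*\hat y)_j$ has norm at most $R\sqrt m$ with respect to $\|\cdot\|_2$. The chain rule therefore gives $\|\nabla f_t(M_t)\|_2\le3LR^3(R+1)R\sqrt m\le\Gamma$. Also $\|M\|_2\le\sqrt{d_u}\,\|M\|_1$, so $\mathcal M$ has diameter at most $D$.

Fix $M\in\mathcal M$. In round $t$ the learner pays $J_t(u)$ and the policy $M$ pays $J_t(M*y)$. Using (B.4) twice,
$$J_t(u)-J_t(M*y)\le12LR^5\varepsilon_{t-1}+\underbrace{\hat J_t(u)-f_t(M_t)}_{\rm(i)}+\underbrace{f_t(M_t)-f_t(M)}_{\rm(ii)}+\underbrace{f_t(M)-\hat J_t(M*y)}_{\rm(iii)} .$$
We sum each term over $t\in I$. By (B.2), the first contributes at most $12LR^5\mathcal E$.

(i) By (B.5), this term is always at most $12LR^6$. Suppose $[t-h,t]$ contains no exploration round. For each $j\ge1$ in that range, $u_j=(M_j*\hat y)_j$ and $\|M_j-M_t\|_2\le h\eta\Gamma$. Then (B.5) bounds the term by $6LR^4\cdot R\sqrt m\cdot h\eta\Gamma=h\eta\Gamma^2$. The sum is thus at most $12LR^6Q+hD\Gamma\sqrt T$.

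(ii) Convexity and nonexpansiveness of $P_{\mathcal M}$ give
$$f_t(M_t)-f_t(M)\le\langle\nabla f_t(M_t),M_t-M\rangle\le\frac{\|M_t-M\|_2^2-\|M_{t+1}-M\|_2^2}{2\eta}+\frac{\eta\Gamma^2}2 .$$
The sum telescopes to at most $D^2/(2\eta)+\eta\Gamma^2T/2=D\Gamma\sqrt T$.

(iii) By (B.5) and (B.3), this term is at most
$$6LR^6\sum_{j=0}^h\sum_{i<m}\|M^{[i]}\|_{\rm op}\,\varepsilon_{t-1-i-j}.$$
By (B.2), the sum is at most $6LR^7(h+1)\mathcal E$.

Adding these bounds proves the lemma, since $D\Gamma=12LR^6\sqrt{d_um}$ and $h+1\le2h$. ∎

### B.3 Proof of Theorem 3.3

The range $[t-h,t]$ meets at most two epochs, so $\mathbb E[Q]\le2pT=2T^{2/3}$. Lemmas B.1 and B.2 give
$$\mathbb E[\mathrm{Regret}_I]\le24LR^7\Big(h^{5/2}\ell\,\big(2\Delta_I+16R^3d_uT^{2/3}\big)+2Rh(h+m)+h\sqrt{d_umT}+2T^{2/3}\Big).$$
Using $m\le\sqrt{mT}$ and averaging over the adversary's sequence yields the stated bound. Finally, (1.2) follows from (3.1) and $\sqrt{d_umT}\le m\,d_uT^{2/3}$. ∎

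## C Proof of the Lower Bound

*Proof of Theorem 3.1.* The dynamics of (3.2) are
$$x_{t+1}[1]=\omega_t+\beta_tu_t[1]+u_t[2],\qquad x_{t+1}[2]=u_t[1]-\omega_{t-1}.$$
The total cost is therefore $\sum_{t<T}e_t$, where $e_t=|u_t[1]-\omega_{t-1}|$. Since $y_t[1]=\omega_{t-1}$, the policy $M^{[0]}=\operatorname{diag}(1,0)$ pays zero.

We claim that every algorithm satisfies
$$\mathbb E[e_t+e_{t+1}]\ge\sigma/8\qquad\text{for }2\le t\le T-2. \tag{C.1}$$
Condition on the algorithm's internal randomness and on $(\beta_j,\omega_j)_{j<t}$. This fixes $x_1,\dots,x_t$, the input $u_t$, and $x_{t+1}[2]$.

If $|u_t[1]|<1/2$, then $e_t\ge1/2-\sigma/4\ge\sigma/8$.

Otherwise we use Le Cam's two-point argument. The next input has the form $u_{t+1}[1]=g(Y)$, where $Y=\omega_t+\beta_tu_t[1]$. Let $\omega_\pm=1\pm\sigma/4$, and let $\phi_\pm$ be the density of $Y$ given $\omega_t=\omega_\pm$. These densities are uniform on intervals of length $2\sqrt3\sigma|u_t[1]|\ge\sigma$, whose centers are $\sigma/2$ apart. Hence $\int\min(\phi_+,\phi_-)\ge1/2$, and the conditional expectation of $e_{t+1}$ is
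$$\frac12\int\big(|g-\omega_+|\,\phi_++|g-\omega_-|\,\phi_-\big)\ge\frac{\omega_+-\omega_-}2\int\min(\phi_+,\phi_-)\ge\frac\sigma8 .$$
This proves (C.1).

Summing (C.1) counts each $e_t$ at most twice. The expected cost is therefore at least $(T-3)\sigma/16$, which is at least $T\sigma/64$ for $T\ge4$. ∎

For the smooth cost $x[2]^2$, the same comparator pays zero, and Cauchy–Schwarz gives $\mathbb E\sum_{t<T}e_t^2\ge T\sigma^2/64^2$. This recovers the quadratic-cost variant in [1, Appendix F.2].
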